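# A FINITENESS THEOREM FOR NECESSARY OPTIMALITY CONDITIONS IN FINITE-DIMENSIONAL DISCRETE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider real functions $f_1,\dots,f_N$ and a map $F$ with values in $\mathbb R^p$, all defined near the origin of $\mathbb R^n$, together with a closed convex set $C\ni 0$ and a closed convex cone $K\subset\mathbb R^p$. They determine the discrete minimax problem

$$(P)\qquad\begin{cases}\text{minimize }\ \varphi(x)=\max\limits_{1\le i\le N}f_i(x),\\ \text{subject to }\ F(x)\in K,\ x\in C.\end{cases}$$

Throughout, $C$ and $K$ are semialgebraic, as are polyhedra, second-order cones and cones of positive semidefinite matrices. The point tested for optimality is the origin.

Luu [14] gave three first-order necessary conditions for (P) under the regularity assumption of Zowe and Kurcyusz [20], and studied their equivalence. Second-order conditions go back to Levitin, Milyutin and Osmolovskii [13] and to Ben-Tal and Zowe [6]. For problems without regularity, successively sharper conditions were found by Avakov [4], Arutyunov [3] and others. Conditions of higher order are studied in [9] and [11].

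One would like to know whether this process has an end. The strongest necessary condition of order $k$ says that the Taylor polynomials of degree $k$ of the data belong to some problem with a local solution at $0$. This statement quantifies over functions, so it is not clear that finitely many formulas can express it. It also depends on the smoothness assumed: the mere existence of third derivatives can impose new conditions on the first and second ones. Each order $k$ therefore carries an infinite sequence of strongest conditions, one for each degree of smoothness.

We prove that each of these conditions is finite and that the sequence terminates. The data are assumed to be $C^1$ near $0$ and to have a Taylor expansion of order $r\ge k$ at $0$. No regularity assumption is made. Section 2 shows that for finite $r$ the strongest condition of order $k$ is a finite Boolean combination of polynomial inequalities. Section 3 proves an approximation theorem. Section 4 contains the main result: there is an integer $l$ such that the strongest condition is the same for all $l\le r\le\infty$. If at most one equality constraint is degenerate, it is also the strongest condition for data of class $C^r$, $l\le r\le\infty$. With two or more degenerate equalities it remains necessary for such data, but we do not prove that it is the strongest one for them.

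Questions of this kind were raised by Arnol'd [1] under the name of algebraic solvability of local problems. Our theorem is an analogue, for optimality, of Artin's strong approximation theorem [2], and we use the ultraproduct method of [5]. The idea of combining repeated Weierstrass preparation with nested approximation is due to Mostowski [15]; see also [7], [8]. Trivializations which preserve the size of functions were constructed by Parusiński and Păunescu [16]. These works treat a given analytic germ or family, whereas we need a statement that is uniform over jets of unbounded order. The criterion in Section 2 is a local form of the extension criterion for robust zeros, as used by Franek and Krčál [12].

## 2. Necessary conditions of finite order

For $1\le r<\infty$ let $\mathcal E^r$ be the class of maps which are $C^1$ near $0$ and differ from a polynomial by $o(|x|^r)$. Put $\mathcal E^\infty=\bigcap_r\mathcal E^r$. The class $\mathcal E^r$ contains $C^r$ and is preserved by composition and by passing to inverse and implicit functions. For $1\le k\le r$, with $k$ finite, the *$k$-jet* of such a map is its Taylor polynomial of degree $k$ at $0$. Write $f=(f_1,\dots,f_N)$ and

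$$S_k^r=\{k\text{-jets of data }(f,F)\in\mathcal E^r\text{ for which }0\text{ is a local solution of (P)}\}.$$

A property of the $k$-jet is a necessary optimality condition in $\mathcal E^r$ exactly when it holds on $S_k^r$. So membership in $S_k^r$ is the strongest such condition. Clearly

$$S_k^k\supset S_k^{k+1}\supset\dots\supset S_k^\infty. \tag{2.1}$$

The *degeneracy* of a jet is the number

$$m=\operatorname{codim}\big(F'(0)\operatorname{span}C+\operatorname{span}K\big).$$

It is zero at regular points. For a nonlinear program with $C=\mathbb R^n$ it is the corank of the Jacobian of the equality constraints.

We first eliminate the nondegenerate equalities. Let $Q\ne\mathbb R^q$ be a closed convex semialgebraic set with nonempty interior. A *reduced germ* of type $(n',Q,m)$ is a $C^1$ germ

$$\Phi=(G,H):(\mathbb R^{n'},0)\to\mathbb R^q\times\mathbb R^m,\qquad G(0)\in Q,\quad H(0)=0,\quad H'(0)=0.$$

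It is *admissible* if no small $x\neq0$ satisfies $G(x)\in\operatorname{int}Q$ and $H(x)=0$. It is *strictly admissible* if no small $x\ne0$ satisfies $G(x)\in Q$ and $H(x)=0$.

**LEMMA 2.1.** *The $k$-jets $\sigma$ with $F(0)\in K$ can be divided into finitely many semialgebraic sets. On each of them the degeneracy $m$ is constant, and there is a semialgebraic map $\sigma\mapsto\sigma'$ into the $k$-jets of reduced germs of one type $(n',Q,m)$, with the following properties for $k\le r\le\infty$.*

*(a) If $\sigma\in S_k^r$, then $\sigma'$ is the $k$-jet of an admissible germ of class $\mathcal E^r$.*

*(b) If $\sigma'$ is the $k$-jet of a strictly admissible germ of class $\mathcal E^r$, or of class $C^\infty$, then $\sigma$ is the $k$-jet of data of the same class for which $0$ is a strict local solution.*

PROOF: Put

$$\Psi(x)=\big(x,\ (f_i(x)-\varphi(0))_{i\le N},\ F(x)\big),\qquad \Gamma=C\times\mathbb R_-^N\times K.$$

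If $0$ is a local solution, then $\Psi$ avoids the relative interior of $\Gamma$ near $0$. If $\Psi(x)\notin\Gamma$ for small $x\neq0$, then $0$ is a strict local solution.

Choose affine coordinates in the target in which $\Gamma=Q\times\{0\}$ and $\operatorname{int}Q\ne\emptyset$. The components of $\Psi$ that are required to vanish have a derivative of corank $m$ at $0$. We classify the jets by the first nonzero minor of maximal size of this derivative. This gives splittings $x=(u,v)$ and $\Psi=(\Psi^0,\Psi^1,\Psi^2)$, where $\Psi^0\in\mathbb R^q$, $\Psi^2\in\mathbb R^m$ and $\partial_v\Psi^1(0)$ is invertible. Solve $\Psi^1=0$ as $v=\psi(u)$ and put

$$\Phi(u)=(\Psi^0,\Psi^2)(u,\psi(u)).$$

This is a reduced germ, and its $k$-jet $\sigma'$ is a semialgebraic function of $\sigma$. Assertion (a) follows.

For (b), let $\Psi_\sigma$ and $\Phi_\sigma$ be the analytic germs obtained in this way from the polynomial data $\sigma$, and let $\Phi$ be the given strictly admissible germ. Add $\Phi(u)-\Phi_\sigma(u)$ to the components $(\Psi_\sigma^0,\Psi_\sigma^2)$. The resulting map $\tilde\Psi$ has the same $k$-jet as $\Psi_\sigma$ and avoids $\Gamma$ for small $x\ne0$. In the original coordinates its first block $\xi(x)\in\mathbb R^n$ has the $k$-jet of the identity. The map $\tilde\Psi\circ\xi^{-1}$ therefore supplies the required data. ∎

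The case $n'=0$ is trivial. When working with reduced germs we fix a type with $n'\ge1$ and write $n$ for $n'$. The function

$$\rho(y)=\operatorname{dist}(y,\mathbb R^q\setminus Q)$$

is semialgebraic, $1$-Lipschitz, concave on $Q$, and positive exactly on $\operatorname{int}Q$.

For a continuous function $\theta:(0,\infty)\to(0,\infty)$ and $\delta>0$ put

$$D_\theta=\{x:\ 0<|x|\le\delta,\ \rho(G(x))\ge\theta(|x|)\}.$$

A *$\theta$-multiplier* of radius $\delta$ for $\Phi$ is a continuous map $\Lambda:D_\theta\to\mathbb R^m\setminus\{0\}$ such that

$$\Lambda_i(x)H_i(x)>0\quad\text{whenever}\quad|H_i(x)|\ge\theta(|x|)\qquad(i=1,\dots,m). \tag{2.2}$$

For $m=0$ its existence means that $D_\theta=\emptyset$. When the radius is not mentioned, any positive radius is allowed. A multiplier for $\theta$ restricts to a multiplier for every larger function. We say that $\Phi$ has *multipliers of all sizes* if there is one radius for which it has a $\theta$-multiplier for every $\theta$.

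**LEMMA 2.2.** *Let $\Phi$ be an analytic reduced germ.*

*(a) If an admissible germ $\tilde\Phi$ satisfies $|\tilde\Phi(x)-\Phi(x)|<\theta(|x|)$ for small $x\ne0$, then $\Phi$ has a $\theta$-multiplier.*

*(b) Let $\theta(t)=t^a$ with $a>1$, or $\theta(t)=e^{-1/t}$. If $\Phi$ has a $\theta$-multiplier, then there is a strictly admissible $C^1$ germ $\tilde\Phi$ with $\tilde\Phi-\Phi=O(\theta(|x|))$.*

*(c) If $m\le1$ and $\Phi$ has multipliers of all sizes, then there is a strictly admissible $C^\infty$ germ with the same Taylor series as $\Phi$.*

PROOF: (a) For small $x\in D_\theta$ we have $\rho(\tilde G(x))>0$, so $\tilde H(x)\neq0$. The map $\Lambda=\tilde H$ satisfies (2.2).

(b) Choose a vector $v$ with $\rho(G(0)+v)=2c>0$ and put

$$\tilde G(x)=G(x)-c^{-1}\theta(|x|)\,v.$$

For $y\in Q$ near $G(0)$ and $0\le\tau\le1$, concavity gives $\rho(y+\tau v)\ge\tau\rho(y+v)\ge c\tau$. Hence, for small $x\neq0$,

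$$\tilde G(x)\in Q\ \Longrightarrow\ x\in D_\theta. \tag{2.3}$$

Choose open sets $O_i^\pm\subset\mathbb R^n$ whose intersections with $D_\theta$ are the sets $\{\pm\Lambda_i>0\}$. Choose $c_i^\pm\in C^\infty(\mathbb R^n)$, positive on $O_i^\pm$ and zero elsewhere. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Writing $\theta$ for $\theta(|x|)$, put

$$\tilde H_i=H_i\,\chi(H_i/\theta)+e^{-1/|x|}(c_i^+-c_i^-),\qquad \tilde H_i(0)=0.$$

On $D_\theta$ the second term has the sign of $\Lambda_i$. By (2.2) the first term has this sign or vanishes. So $\tilde H\neq0$ on $D_\theta$, and $(\tilde G,\tilde H)$ is strictly admissible by (2.3).

Clearly $\tilde H_i-H_i=O(\theta)$. The second term is smooth and flat at $0$. The gradient of the first term is $O(|\nabla H_i(x)|+\theta'(|x|))$, which tends to $0$ because $H'(0)=0$. Thus $\tilde\Phi$ is $C^1$.

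(c) Take $\tilde G$ as above with $\theta=e^{-1/t}$, so that it is $C^\infty$. This settles the case $m=0$.

Let $m=1$, and let $\delta$ be the common radius of the multipliers. We claim that $H$ does not take both signs on any component of the open set $D=\{0<|x|<\delta,\ \rho(G(x))>0\}$. Otherwise a path in $D$ joins points where $H$ has opposite signs. For a small constant function $\theta$ this path lies in $D_\theta$, and by (2.2) the nonvanishing function $\Lambda$ changes sign along it, which is impossible.

Let $O^+$ be the union of the components on which $H\ge0$, let $O^-=D\setminus O^+$, and choose $c^\pm$ as before. Then $\tilde H=H+e^{-1/|x|}(c^+-c^-)$ is $C^\infty$ and has no zero in $D$. ∎

By a *semialgebraic family* we mean continuous maps $\Phi_b=(G_b,H_b)$ on balls $|x|\le\delta(b)$, indexed by a semialgebraic set $B$, such that $\delta(b)>0$ and $\Phi_b(x)$ are semialgebraic functions of $b$ and $(b,x)$. For a triple $\omega=(b,\varepsilon,t)$ with $\varepsilon>0$ and $0<t\le\delta(b)$, put

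$$D(\omega)=\{x:|x|=t,\ \rho(G_b(x))\ge\varepsilon\},\qquad A_i^\pm(\omega)=\{x\in D(\omega):\pm H_{b,i}(x)\ge\varepsilon\}.$$

Call $\omega$ *free* if there is a continuous map $\Lambda:D(\omega)\to\mathbb R^m\setminus\{0\}$ with $\pm\Lambda_i>0$ on $A_i^\pm(\omega)$ for all $i$.

**LEMMA 2.3.** *For each semialgebraic family there is a finite set $\Pi$ of polynomials in $\omega$ with the following properties.*

*(a) Whether $\omega$ is free depends only on the vector of signs of $\Pi$ at $\omega$.*

*(b) If the triples $(b,\theta(t),t)$, $0<t\le\delta$, are free and have the same sign vector, then $\Phi_b$ has a $\theta$-multiplier of radius $\delta$.*

PROOF: By Hardt's triviality theorem [10, Theorem 9.3.2], the set of triples has a finite semialgebraic partition with this property: over each piece, the family $D(\omega)$ together with its subsets $A_i^\pm(\omega)$ is fibrewise homeomorphic to the product of the piece with one fibre. Let $\Pi$ consist of the polynomials defining the pieces. Then (a) is clear. For (b), compose the map $\Lambda$ on one fibre with the projection of the product onto that fibre. ∎

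We may therefore speak of free sign vectors.

**THEOREM 2.4.** *Let $1\le k\le r<\infty$. An $r$-jet $\sigma$ with $F(0)\in K$ belongs to $S_r^r$ if and only if the polynomial map $\sigma'$ has an $\eta t^r$-multiplier for every $\eta>0$. The set $S_k^r$ is semialgebraic.*

PROOF: Apply Lemma 2.3 to the family of reduced polynomial maps $b$ of degree at most $r$. Substitute $\varepsilon=\eta t^r$ in the polynomials of $\Pi$, and let $M$ exceed their degrees in $\eta$.

For fixed $b$, each of them is either zero or of the form $t^a(\pi(\eta)+O(t))$, where $\pi\neq0$ has degree less than $M$. So the sign vector is constant on a region

$$0<\eta\le\eta_0,\qquad 0<t\le\eta^M.$$

Its value $\varsigma(b)$ is read off from the first nonzero coefficients of the polynomials, and hence depends semialgebraically on $b$.

Put $b=\sigma'$. If $\sigma\in S_r^r$, then $b$ has an $\eta t^r$-multiplier for every $\eta>0$, by Lemmas 2.1(a) and 2.2(a). If $b$ has these multipliers, then restricting the one for $\eta_0$ to a small sphere shows that $\varsigma(b)$ is free. If $\varsigma(b)$ is free, then Lemma 2.3(b) gives a $t^{r+1/M}$-multiplier, and $\sigma\in S_r^r$ by Lemmas 2.2(b) and 2.1(b).

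The three statements are therefore equivalent, and $S_r^r$ is semialgebraic. So is its projection $S_k^r$. ∎

REMARK: The inclusions (2.1) can be strict even without constraints. On $\mathbb R^2$ take the $2$-jets

$$f_1=y-x^2,\qquad f_2=-y-x^2,\qquad f_3=xy.$$

Adding $|x|^3$ to $f_3$ gives $C^2$ data with a local solution at $0$, since $f_1<0$ and $f_2<0$ imply $|y|<x^2$.

Now take any data in $\mathcal E^3$ with these $2$-jets. On the two curves $(t,\pm t^2/2)$ the first two functions are negative for small $t\neq0$. The third equals $(c\pm\frac12)t^3+o(t^3)$, with the same constant $c$ for both curves. It is negative for a suitable choice of the curve and of the sign of $t$. Hence $S_2^3\ne S_2^2$.

## 3. An approximation theorem

The polynomials of Lemma 2.3 change with $r$, so Section 2 gives no information about the limit of (2.1). To study it we shall replace jets of high order by algebraic germs of bounded complexity, while keeping control of the signs and sizes which enter (2.2).

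For real numbers write $\alpha\asymp_\lambda\beta$ if $\alpha=\beta=0$ or $\lambda^{-1}\le\alpha/\beta\le\lambda$. For a finite set $\mathcal P$ of real polynomials put

$$W_\lambda(\mathcal P)=\{(a,\tilde a):\ \pi(a)\asymp_\lambda\pi(\tilde a)\ \text{ for all }\pi\in\mathcal P\}.$$

**LEMMA 3.1.** *For every semialgebraic function $g$ on a Euclidean space there is a finite set $\mathcal P$ of polynomials with the following property. For each $\lambda\ge1$ there is $\lambda'$ such that $g(a)\asymp_{\lambda'}g(\tilde a)$ on $W_\lambda(\mathcal P)$.*

PROOF: Divide the space into finitely many semialgebraic pieces on which $g$ has constant sign. We may assume that on each piece where $g\ne0$, the number $g(a)$ is a root of a polynomial $\sum_{i=0}^e c_i(a)T^i$, whose coefficients $c_i$ are polynomials with $c_0c_e\neq0$ on the piece. Let $r_1(a)\ge\dots\ge r_e(a)>0$ be the moduli of its complex roots. After a further subdivision, $|g|=r_\nu$ for a fixed index $\nu$.

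Let $\mathcal P$ consist of all the $c_i$ and of the polynomials defining the pieces. The two points of a pair in $W_\lambda(\mathcal P)$ then lie in the same piece. By Mahler's inequalities, for all $\tau>0$,

$$2^{-e}\max_i|c_i|\tau^i\ \le\ |c_e|\prod_{i=1}^e\max(\tau,r_i)\ \le\ \sqrt{e+1}\,\max_i|c_i|\tau^i .$$

So the products $\prod_i\max(\tau,r_i)$ at $a$ and at $\tilde a$ are comparable, uniformly in $\tau$. Since

$$r_1\cdots r_\nu=\min_{\tau>0}\ \tau^{\nu-e}\prod_{i=1}^e\max(\tau,r_i)\qquad(0\le\nu\le e),$$

the numbers $r_\nu(a)$ and $r_\nu(\tilde a)$ are comparable too. ∎

**LEMMA 3.2.** *Let $P_1(a,T),\dots,P_e(a,T)$ be monic polynomials in $T$ of fixed degrees, where $a$ is the vector of all their other coefficients. There is a finite set $\mathcal P$ of polynomials in $a$ with the following property. For each $\lambda\ge1$ there are $\lambda'$ and a continuous function $\kappa:W_\lambda(\mathcal P)\times\mathbb R\to\mathbb R$ such that $\kappa(0,0,T)=T$ and*

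$$P_i\big(\tilde a,\kappa(a,\tilde a,T)\big)\asymp_{\lambda'}P_i(a,T)\qquad(i=1,\dots,e).$$

PROOF: If all degrees are zero, take $\kappa=T$. Otherwise let $z$ run over the complex roots of all the $P_i$, with multiplicities. Arrange the numbers $\operatorname{Re}z$ and $\operatorname{Re}z+|\operatorname{Im}z|$ as $\xi_1(a)\le\dots\le\xi_L(a)$. These are continuous semialgebraic functions of $a$.

Label a root $z$ by the smallest indices $\mu,\mu'$ with $\xi_\mu=\operatorname{Re}z$ and $\xi_{\mu'}=\operatorname{Re}z+|\operatorname{Im}z|$. The root is real exactly when $\mu=\mu'$. For real $T$,

$$|T-z|/\sqrt2\ \le\ |T-\xi_\mu|+|T-\xi_{\mu'}|\ \le\ 3|T-z|. \tag{3.1}$$

Divide the space of coefficients into finitely many semialgebraic pieces on which every $P_i$ has a constant list of labels. Let $\mathcal P$ contain the polynomials defining these pieces, and those given by Lemma 3.1 for the gaps $\gamma_\mu=\xi_{\mu+1}-\xi_\mu$.

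For $(a,\tilde a)\in W_\lambda(\mathcal P)$, corresponding gaps are comparable and vanish together. Let $\kappa(a,\tilde a,\cdot)$ be the piecewise linear function which sends each $\xi_\mu(a)$ to $\xi_\mu(\tilde a)$ and has slope $1$ outside $[\xi_1(a),\xi_L(a)]$. Its slopes lie between two positive constants depending only on $\lambda$. Hence $\kappa-\xi_\mu(\tilde a)$ and $T-\xi_\mu(a)$ have the same sign and comparable size. Since the labels agree, (3.1) gives the same conclusion for the $P_i$.

It remains to check joint continuity. The contribution of the $\mu$-th gap to $\kappa$ is $\gamma_\mu(\tilde a)$ times a factor in $[0,1]$, and this factor is continuous where $\gamma_\mu(a)>0$. Where $\gamma_\mu(a)=0$ we also have $\gamma_\mu(\tilde a)=0$, so the contribution is continuous there as well. ∎

We now describe the algebraic germs of complexity $d\ge q+m$. Let $B_d$ be the set of tuples $b=(Z,z^0,\delta,\delta')$ with the following properties:

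- $Z:\mathbb R^n\times\mathbb R^d\to\mathbb R^d$ is a polynomial map of degree at most $d$, $Z(0,z^0)=0$, and $\delta,\delta'>0$;
- for each $|x|\le\delta$ the equation $Z(x,z)=0$ has exactly one solution $z(x)$ with $|z(x)-z^0|<\delta'$, and $\det\partial_zZ(x,z(x))\neq0$.

Let $\Phi_b$ consist of the first $q+m$ components of the analytic map $z(x)$. This is a semialgebraic family. Let $\mathcal F_d$ be the set of its germs at $0$. Adding an equation $z_{d+1}=0$ shows that $\mathcal F_d\subset\mathcal F_{d+1}$.

We use Popescu's nested approximation theorem [17] (see also [18]) in the following form. *Suppose that a finite polynomial system $E(w,y)=0$ over a field has a solution in formal power series in $w=(w_1,\dots,w_n)$, and that each $y_\nu$ depends only on $w_1,\dots,w_{i(\nu)}$. Then for every $s$ it has a solution in algebraic power series, with the same restrictions on the variables, which agrees with the given one in all degrees up to $s$.*

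Fix a nonprincipal ultrafilter on $\mathbb N$. "For almost all $j$" means for all $j$ in some member of this ultrafilter.

**THEOREM 3.3.** *Let $\mathcal G$ be a finite set of semialgebraic functions on $\mathbb R^n\times\mathbb R^{q+m}$, and let $\Phi_j:\mathbb R^n\to\mathbb R^{q+m}$ be a sequence of polynomial maps of arbitrary degrees. For every $s\ge1$ there are an integer $d(s)$ and germs $\Phi_j^s\in\mathcal F_{d(s)}$, defined for almost all $j$, with the following properties.*

*(a) $\Phi_j^s$ and $\Phi_j$ have the same $s$-jet.*

*(b) For any fixed $s,s'$ and almost all $j$, there are a continuous germ $h:(\mathbb R^n,0)\to(\mathbb R^n,0)$ and a number $\lambda$ such that, near $0$,*

$$g\big(h(x),\Phi_j^{s'}(h(x))\big)\asymp_\lambda g\big(x,\Phi_j^s(x)\big)\qquad(g\in\mathcal G).$$

PROOF: *Step 1: a system of equations.* Let $\mathbb R^*$ be the ultrapower of $\mathbb R$, a real closed field containing $\mathbb R$. The sequences of coefficients of the $\Phi_j$ define a vector $\hat\Phi$ of formal power series over $\mathbb R^*$.

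Put $a_n=(x,\hat\Phi(x))$, and let $\mathcal P_n$ be a set of polynomials which serves in Lemma 3.1 for all $g\in\mathcal G$. Start with the coordinates $w=x$.

Suppose that we have a vector $a_i$ of series in $w_1,\dots,w_i$ and a finite set $\mathcal P_i$ of real polynomials. A nonzero form over $\mathbb R^*$ does not vanish identically on $\mathbb Q^i$. So after a rational linear change of $w_1,\dots,w_i$, every nonzero series $\pi(a_i)$, $\pi\in\mathcal P_i$, is regular in $w_i$. By Weierstrass preparation, for each $\pi\in\mathcal P_i$,

$$\pi(a_i)=0\qquad\text{or}\qquad\pi(a_i)=u_{i\pi}\,P_{i\pi}(a_{i-1},w_i). \tag{3.2}$$

Here $u_{i\pi}$ is a unit in $w_1,\dots,w_i$, and the $P_{i\pi}$ are monic in $w_i$. The vector $a_{i-1}$ of their other coefficients consists of series in $w_1,\dots,w_{i-1}$ vanishing at $0$. Let $\mathcal P_{i-1}$ be given by Lemma 3.2 for the $P_{i\pi}$.

We do this for $i=n,\dots,1$, ending with $a_0=0$. Later changes of coordinates preserve the form of the earlier relations. We regard (3.2), with the alternative fixed for each $(i,\pi)$, as a finite polynomial system with real coefficients. Its unknowns are $\Phi$, the vectors $a_1,\dots,a_{n-1}$ and the $u_{i\pi}$.

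*Step 2: real solutions.* Fix $s$. Nested approximation gives a solution of (3.2) in algebraic power series over $\mathbb R^*$ which agrees with the formal one up to degree $s$.

By the Artin–Mazur description of algebraic series [10, Sections 8.1 and 8.4], each of these series is a component of the solution of a square polynomial system whose Jacobian is nonzero at the initial point. The system involves only those $w_i$ on which the series depends. Put these systems together into one system $Z(w,z)=0$, with initial value $z^0$ and solution $z(w)$.

Represent $z^0$ and the coefficients of $Z$ by real sequences, keeping zero coefficients zero. For almost all $j$ we obtain a real system $Z_j$ with $Z_j(0,z_j^0)=0$ and nonzero Jacobian there. Let $z_j(w)$ be its analytic solution. Its components obey the same restrictions on the variables. Those corresponding to $\Phi$ form a germ $\Phi_j^s\in\mathcal F_{d(s)}$, where $d(s)$ does not depend on $j$.

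Each Taylor coefficient of an implicit function is given by a fixed rational expression in the system and the initial point. So the coefficients of the $z_j$ represent those of $z$. This proves (a) for almost all $j$. It also shows that, for almost all $j$, the real germs $a_i$ with $i<n$ vanish at $0$. For fixed $s,s'$ and almost all $j$, it shows that corresponding units have the same nonzero value at $0$.

We check that $z_j$ solves (3.2). Let $E(w,z)=0$ be one of its equations. Since $E(w,z(w))=0$, the polynomial $E$ lies in the ideal generated by the components $Z_\nu$ in the ring of formal series at $(0,z^0)$. By faithful flatness of completion it lies in the corresponding ideal of the local ring. Thus there is a polynomial identity

$$UE=\sum_\nu V_\nu Z_\nu,\qquad U(0,z^0)\ne0.$$

This identity involves finitely many coefficients, so it holds for almost all $j$. For these $j$ we get $E(w,z_j(w))=0$ near $0$.

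*Step 3: comparison.* Fix $s$, $s'$ and an index $j$ for which all the above holds. Let $(a_i,u_{i\pi})$ and $(\tilde a_i,\tilde u_{i\pi})$ be the real solutions for $s$ and $s'$. We construct continuous germs $h_i:(\mathbb R^i,0)\to(\mathbb R^i,0)$ and numbers $\lambda_i$ such that

$$(a_i,\ \tilde a_i\circ h_i)\ \text{ takes values in }W_{\lambda_i}(\mathcal P_i)\text{ near }0. \tag{3.3}$$

For $i=0$ this holds because $a_0=\tilde a_0=0$. Given $h_{i-1}$, write $w'=(w_1,\dots,w_{i-1})$, take $\kappa$ from Lemma 3.2, and put

$$h_i(w',w_i)=\Big(h_{i-1}(w'),\ \kappa\big(a_{i-1}(w'),\,\tilde a_{i-1}(h_{i-1}(w')),\,w_i\big)\Big).$$

This germ is continuous and fixes $0$. In (3.2) the monic factors of the two solutions are comparable by Lemma 3.2. The units are comparable because they have the same nonzero value at $0$. This proves (3.3).

By Lemma 3.1, the germ $h_n$, written in the coordinates $x$, satisfies (b). ∎

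## 4. The finiteness theorem

For germs of bounded complexity, a single multiplier of sufficiently high order yields all the others.

**LEMMA 4.1.** *For every $d$ there is an integer $s\ge1$ such that each reduced germ in $\mathcal F_d$ with a $t^s$-multiplier has multipliers of all sizes.*

PROOF: Apply Lemma 2.3 to the family indexed by $B_d$, and let $s$ exceed the degrees in $t$ of the polynomials of $\Pi$. For fixed $b$, each of them is either zero or of the form $\varepsilon^a(\pi(t)+O(\varepsilon))$, where $\pi\ne0$ has degree less than $s$. So the sign vector is constant on a region

$$0<t\le\delta,\qquad 0<\varepsilon\le t^s. \tag{4.1}$$

If $\Phi_b$ has a $t^s$-multiplier, this sign vector is free. For any $\theta$, Lemma 2.3(b) applied to $\min(\theta(t),t^s)$ then gives a $\theta$-multiplier of radius $\delta$. ∎

**THEOREM 4.2.** *Let $C\subset\mathbb R^n$ and $K\subset\mathbb R^p$ be semialgebraic as in Section 1, and let $k\ge1$. There is an integer $l\ge k$, depending only on $k$, $N$, $C$ and $K$, such that*

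$$S_k^l=S_k^{l+1}=\dots=S_k^\infty.$$

*In particular, $S_k^\infty$ is semialgebraic. Every $\sigma\in S_k^l$ is the $k$-jet of data of class $\mathcal E^\infty$ for which $0$ is a strict local solution of (P). If $\sigma$ has degeneracy at most $1$, these data can be chosen of class $C^\infty$.*

PROOF: Fix one of the finitely many types in Lemma 2.1. Let $U^r$ be the set of $k$-jets of admissible germs of class $\mathcal E^r$. Let $V_d$ be the set of $k$-jets of those reduced germs in $\mathcal F_d$ which have multipliers of all sizes. The sets $U^r$ decrease and the sets $V_d$ increase.

By Lemma 2.2(b) with $\theta=e^{-1/t}$, every element of $V_d$ is the $k$-jet of a strictly admissible germ of class $\mathcal E^\infty$. By Lemma 2.2(c), this germ can be taken $C^\infty$ when $m\le1$. In view of Lemma 2.1 and Theorem 2.4, it is enough to prove that

$$U^l\subset V_l\quad\text{for some }l. \tag{4.2}$$

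Suppose that (4.2) fails. Then for every large $j$ there is an admissible germ $\tilde\Phi_j\in\mathcal E^j$ whose $k$-jet is not in $V_j$. Let $\Phi_j$ be its $j$-jet. Apply Theorem 3.3 to this sequence and to the following functions of $(x,G,H)$:

$$|x|,\qquad\rho(G),\qquad H_1,\dots,H_m.$$

The germs $\Phi_j^k$ all lie in $\mathcal F_d$, where $d=d(k)$. Let $s$ be the number given by Lemma 4.1 for this $d$. Choose $j\ge\max(d,s+1)$ for which the conclusions of Theorem 3.3 hold at the orders $k$ and $s+1$. Write

$$\Phi_j^k=(G,H),\qquad\Phi_j^{s+1}=(\bar G,\bar H).$$

Both germs are reduced, since they have the same $1$-jet as $\tilde\Phi_j$.

The second germ differs from $\tilde\Phi_j$ by $o(|x|^{s+1})$. By Lemma 2.2(a) it has a $t^{s+1}$-multiplier $\Lambda$. Theorem 3.3(b) gives a continuous germ $h$ with

$$|h(x)|\asymp_\lambda|x|,\qquad\rho(\bar G(h(x)))\asymp_\lambda\rho(G(x)),\qquad\bar H_i(h(x))\asymp_\lambda H_i(x).$$

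If $x\neq0$ is small and $\rho(G(x))\ge|x|^s$, then

$$\rho(\bar G(h(x)))\ \ge\ \lambda^{-1-s}|h(x)|^s\ \ge\ |h(x)|^{s+1},$$

so $\Lambda(h(x))$ is defined. If in addition $|H_i(x)|\ge|x|^s$, the same estimate gives $|\bar H_i(h(x))|\ge|h(x)|^{s+1}$. Then $\Lambda_i(h(x))$ has the sign of $\bar H_i(h(x))$, which is the sign of $H_i(x)$.

Thus $\Lambda\circ h$ is a $t^s$-multiplier for $\Phi_j^k$. By Lemma 4.1, the $k$-jet of $\Phi_j^k$ lies in $V_d\subset V_j$. But this is the $k$-jet of $\tilde\Phi_j$, a contradiction. This proves (4.2). ∎

Since $C^l\subset\mathcal E^l$, we obtain the following statement for the usual smoothness classes. It allows any number of inequality constraints and of nondegenerate equality constraints.

**COROLLARY 4.3.** *For a $k$-jet $\sigma$ of degeneracy at most $1$, the following are equivalent:*

*(a) $0$ is a local solution for some data of class $C^l$ with $k$-jet $\sigma$;*

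*(b) $0$ is a strict local solution for some data of class $C^\infty$ with $k$-jet $\sigma$;*

*(c) $\sigma$ belongs to the semialgebraic set $S_k^l$.*

There is a similar consequence for the sequential tangent cone $T_M(0)$ of the feasible set $M$, which is used in [14]. For a $k$-jet $\sigma$ of the constraint map alone, with $\sigma(0)\in K$, let $T^r(\sigma)$ be the intersection of the cones $T_M(0)$ over all $F\in\mathcal E^r$ with this jet. It is the largest set of tangent directions that a Lyusternik theorem of order $k$ can supply in $\mathcal E^r$.

**COROLLARY 4.4.** *For $k\le r\le\infty$ the set $\{(\sigma,v):v\in T^r(\sigma)\}$ is semialgebraic. It is the same for all sufficiently large $r$, including $r=\infty$.*

PROOF: Take $N=n$. We claim that $v\notin T^r(\sigma)$ if and only if there are linear forms $f_1,\dots,f_n$ with all $f_i(v)<0$ and $(f,\sigma)\in S_k^r$.

If $v\notin T_M(0)$ for some $F$, then a narrow open simplicial cone $\{f_1<0,\dots,f_n<0\}$ around $v$ misses $M$ near $0$. So $0$ is a local solution for these $f_i$. The converse follows from [14, Theorem 2.1]. Now apply Theorems 2.4 and 4.2. ∎

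**COROLLARY 4.5.** *Suppose that $C$ and $K$ are defined by polynomials with rational coefficients, and that $m=1$ or $m$ is even. There is an algorithm which computes a semialgebraic description of the jets of degeneracy $m$ in $S_k^\infty$.*

PROOF: A triple $\omega$ is free exactly when the restriction of $H_b$ to $A=\bigcup_iA_i^+(\omega)\cup A_i^-(\omega)$ extends to a map $D(\omega)\to\mathbb R^m\setminus\{0\}$. Indeed, an extension can serve as $\Lambda$. Conversely, on $A$ the segment from $H_b(x)$ to $\Lambda(x)$ avoids $0$, so the homotopy extension property applies.

The partitions and trivializations of Lemma 2.3 can be found by enumerating formulas over the real algebraic numbers and testing them with Tarski's algorithm. The same method finds an algebraic point $\omega$ for each sign vector, a triangulation of $(D(\omega),A)$, and a simplicial approximation of $H_b/|H_b|$ on $A$.

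The extension problem for maps into $S^{m-1}$ is decidable for $m=1,2$ by [12, Lemma 2.4], and for even $m\ge4$ by [19, Theorem 1]. For $m=0$ one only tests whether $D(\omega)$ is empty. So the free sign vectors can be listed.

We can therefore compute $U^l$ as in the proof of Theorem 2.4, and $V_l$ from the sign vectors on (4.1). Test the inclusion (4.2) for increasing $l$. It eventually holds, and then $U^l=U^\infty$. Lemma 2.1 turns this into the required description. ∎

REMARK: For $m\ge2$ the cutoff in Lemma 2.2(b) gives data which have expansions of all orders at $0$ but are only known to be $C^1$ near $0$. We do not know whether, for $m\geq 2$, the $k$-jets of $C^\infty$ problems with a local solution at $0$ form a semialgebraic set. The construction uses flat functions, so we make no claim of exactness for analytic data. The proof gives no explicit bound for $l$.

To summarize, for finite-dimensional problems (P) with semialgebraic $C$ and $K$ and data in $\mathcal E^\infty$, each order $k$ has a final necessary condition. It requires the $k$-jet to extend to an $l$-jet satisfying the multiplier condition of Theorem 2.4. It is expressed by finitely many polynomial inequalities, and every necessary condition of order $k$ valid in this class follows from it.
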